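# The Price of Gradient Noise in a Random Narrowing Valley: An Exact Law for One-Pass Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Liu and Gore suggested that a narrowing loss valley slows down every optimizer, and that gradient noise is a limiting factor in training. We turn this suggestion into an exact law in a solvable nonconvex model. The loss is an isotropic Gaussian polynomial on the unit ball, and each minibatch adds an independent copy of it with fixed amplitude $\sigma>0$. An optimizer visits $T$ minibatches once each and extracts $k$ linear combinations of gradients from each. The dimension tends to infinity first, and the number of gradient evaluations is sublinear in the dimension. We prove that the smallest possible excess loss above the algorithmic threshold is

$$(Z+o(1))\,\sigma^2\,\frac{\log T}{T}\,\coth\frac{\pi^2k}{\log T},$$

uniformly in $k$. The explicit constant $Z$ is positive exactly when the valley narrows. In that case, the optimal order with one ordinary stochastic gradient per minibatch is $\log^2T/T$. Extra gradients on each minibatch remove one logarithm but cannot remove both. Revisiting the data removes both.

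## 1 Introduction

Large models are often trained in one pass over their data. For smooth, strongly convex problems this costs nothing asymptotically: averaged SGD is as efficient as minimizing the empirical loss [1]. It is natural to ask what the best optimizer can do when the landscape keeps changing as training proceeds.

In their paper on the FOCUS optimizer, Liu, Liu and Gore [2] picture the loss as a valley whose walls sharpen along the way. They suggest that this creates a version of Zeno's paradox for all optimizers, that scaling laws may therefore come from training dynamics, and that gradient noise limits progress. Their two-dimensional polynomial is useful for comparing particular update rules. An unrestricted optimizer, however, could simply estimate its few coefficients.

We therefore study a random polynomial in high dimension. Section 2 describes the picture, the model and an optimal optimizer. Section 3 states the results, Section 4 reviews related works, and Section 5 discusses the mechanism and the limitations. The appendices contain the proofs.

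Within this model, we obtain a **limit on all one-pass optimizers** that use sublinearly many gradients in the dimension. It covers Adam, Signum, FOCUS, preconditioned methods and variance reduction, with any schedule and unlimited memory and computation. We also give a **matching optimizer**, which attains the leading constant for every $k$ by combining gradients along its own past trajectory. If only $k$ individual gradients per minibatch are allowed, we attain the same order.

## 2 Methods

### 2.1 Picture of the landscape

Let $\xi(q)=\sum_{p=1}^Pc_p^2q^p$ be a nonzero polynomial. The population loss is the centered Gaussian polynomial $L$ on $\mathbb R^N$ with

$$\mathbb E\,L(\theta)L(\theta')=\xi(\langle\theta,\theta'\rangle)/N .$$

This is the mixed spherical spin glass. We minimize it over the unit ball, a constraint that plays the role of weight decay.

The following picture is motivation and is not used in the proofs. At squared radius $q$, the transverse Hessian has bulk spectrum $[-2\sqrt{\xi''(q)},2\sqrt{\xi''(q)}]$. The weight decay that just stabilizes these directions shifts this interval to $[0,4\sqrt{\xi''(q)}]$. There are then flat directions to follow, and walls that sharpen as $q$ grows. Near the origin, the linear term may dominate instead.

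We call the landscape **narrowing** if $\xi''(1)>\xi'(1)$. In this case $q\xi''(q)-\xi'(q)$ is strictly increasing and has a unique zero $q_*\in[0,1)$. We set

$$\rho(q)=\sqrt{\xi''(\max\{q,q_*\})}.$$

Otherwise, as for every quadratic loss, we set $q_*=1$ and $\rho\equiv\sqrt{\xi'(1)}$. Define

$$\mathrm{ALG}=\int_0^1\rho(q)\,dq,\qquad Z=\frac12\Big(\int_0^1\sqrt{\rho'(q)}\,dq\Big)^2 .$$

The loss level $-\mathrm{ALG}$ is the known algorithmic threshold [3–6]. The constant $Z$ is positive exactly when the landscape is narrowing.

The toy loss of [2] has a linear term and a quartic term. Its random analogue is $\xi(q)=c^2q+a^2q^4$ with $a>0$, which is narrowing when $c^2<8a^2$. In that case,

$$q_*=(c^2/8a^2)^{1/3},\qquad \mathrm{ALG}=\sqrt3\,a(1+q_*^2),\qquad Z=\sqrt3\,a(1-q_*)^2 .$$

### 2.2 Training model

The loss on minibatch $t$ is $L_t=L+\sigma\widetilde L_t$, where the $\widetilde L_t$ are independent copies of $L$.

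**Definition (One-pass protocol).** A *probe* of minibatch $t$ is a finite list of points $z_j\in\mathbb R^N$ and weights $\lambda_j\in\mathbb R$. Its answer is $\sum_j\lambda_j\nabla L_t(z_j)$, and each point counts as one gradient evaluation. For $t=1,\dots,T$, the optimizer makes at most $k$ probes of minibatch $t$ and then loses access to it. Every probe may depend on all earlier answers, including those from the same minibatch, and on a random seed. Finally, the optimizer outputs $\theta_{\rm out}$ with $|\theta_{\rm out}|\le1$.

Thus $k$ is the number of vectors extracted from a minibatch. Adam, Signum and FOCUS have $k=1$. So does STORM [7], which uses one combination of two gradients.

The optimal excess loss is

$$\Delta_k(T)=\mathrm{ALG}+\inf\ \liminf_{N\to\infty}\mathbb E\,L(\theta_{\rm out}),$$

where the infimum is over sequences of optimizers making $o(N)$ gradient evaluations. We write $\Delta_k^{\rm grad}(T)$ for the same quantity when each probe must be a single gradient.

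### 2.3 The optimizer

Our optimizer builds a path $m_0=0,m_1,\dots$ with orthogonal increments. It maintains a least-squares estimate of the descent direction, and each step uses a part of this estimate that earlier steps have not used. Appendix C specifies the steps. The main design question is what to measure.

Define coefficients and frequencies by

$$(1-x)^{-1/2-\mathrm i\omega}=\sum_{r\ge0}a_r(\omega)x^r,\qquad \omega_j=\frac{2\pi}{\log T}\Big(j-\frac{k+1}2\Big),\quad 1\le j\le k .$$

At stage $i$, the optimizer draws a fresh minibatch $t$ and requests

$$\sum_{r=0}^{i-1}a_r(\omega_j)\big[\nabla L_t(m_{i-r})-\nabla L_t(m_{i-r-1})\big],\qquad 1\le j\le k. \tag{1}$$

The frequencies are symmetric about zero, so these requests amount to at most $k$ real probes.

For $k=1$, expression (1) is the current gradient minus a weighted average of gradients along the past trajectory. It compares the present with a moving average, as FOCUS does. Its weights decay like $r^{-3/2}$, with the remaining mass placed at the starting point.

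## 3 Convergence analysis

Write

$$F_k(T)=\log T\cdot\coth\frac{\pi^2k}{\log T}.$$

Throughout, $C$ denotes a constant depending only on $\xi$.

**Theorem 1 (Exact one-pass law).** *Fix $\xi$ and $\sigma>0$. As $T\to\infty$, uniformly in $k\ge1$,*

$$\Delta_k(T)=(Z+o(1))\,\frac{\sigma^2F_k(T)}{T}.$$

In a narrowing landscape, the two extreme cases are

$$\Delta_k(T)\sim\frac{Z\sigma^2\log^2T}{\pi^2kT}\quad(k\ll\log T),\qquad \Delta_k(T)\sim\frac{Z\sigma^2\log T}{T}\quad(k\gg\log T).$$

**Theorem 2 (Ordinary gradients).** *Fix a narrowing $\xi$ and $\sigma>0$. For all sufficiently large $T$, uniformly in $k\ge1$,*

$$(Z-o(1))\frac{\sigma^2F_k(T)}T\le\Delta^{\rm grad}_k(T)\le C\,\frac{\sigma^2F_k(T)}T .$$

*In particular, one gradient per minibatch gives the optimal order $\sigma^2\log^2T/T$.*

**Corollary 3 (Cost of a single pass).** *If the $T$ minibatches can be revisited freely, the optimal excess loss is at most $\mathrm{ALG}\cdot\sigma^2/(2T)$. For narrowing $\xi$ and fixed $\sigma>0$, the one-pass optimum exceeds this by a factor of order at least $\log T$, whatever $k$ is.*

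*Proof.* An optimizer with exact gradients can simulate minibatch noise. By Theorem 1, for any $\delta>0$ it can reach expected loss at most $-\mathrm{ALG}+\delta$ with $o(N)$ evaluations. The average $\bar L=T^{-1}\sum_tL_t$ has the law of $\sqrt{1+\sigma^2/T}\,L$, and $\mathbb E[L\mid\bar L]=\bar L/(1+\sigma^2/T)$. Running that optimizer on the rescaled $\bar L$ gives expected population loss at most $(-\mathrm{ALG}+\delta)/\sqrt{1+\sigma^2/T}$. Let $\delta\to0$. The last assertion follows from $F_k(T)\ge\log T$. ∎

## 4 Related works

**Random landscapes.** Paths with orthogonal increments were introduced by Subag [3] and developed through message passing by Montanari, El Alaoui and Sellke [4,5]. Huang and Sellke [6] proved that Lipschitz algorithms cannot pass ALG in even mixtures. These works identify the limiting loss. Our question is the optimal rate of approach from noisy data. Benning and Döring [8] prove deterministic high-dimensional limits for gradient span algorithms with exact gradients, and Benning [9] raises the problem of finding and optimizing convergence rates. Appendix A uses the standard Gaussian conditioning and orthogonalization method [8,10].

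**Prefix sums and variance reduction.** The square-root factorization behind (1) for $k=1$, and its constant $1/\pi^2$, are known from triangular truncation and private counting [11]. The dyadic construction for Theorem 2 adapts the tree mechanism [12] and nested variance reduction [13]. To our knowledge, the connection to optimal nonconvex training, the rank-$k$ law and its attainment by complex powers are new. Lemma B.2 uses an eigenvalue argument of Li and Yau [14].

**Scaling laws from dynamics.** Recent work derives optimal schedules in random feature models [15], limits for particular momentum methods [16], and a common data exponent for several optimizers in a nonlinear model [17]. Theorem 1 concerns a different model and optimizes over the update rule itself.

## 5 Discussion

Every step exposes a new part of the gradient, which must then be learned from noisy data. The optimizer's knowledge therefore lags behind its position. When $\rho$ is constant, this lag can be made up at the end with no cost at leading order. When $\rho$ increases, information used later buys less descent, so the lag is charged along the entire path (Lemma B.1). A minibatch also cannot be asked about steps taken after it is discarded. This causality constraint produces the hyperbolic function in the law (Lemma B.2).

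The results concern a Gaussian model, and we do not claim that language model losses follow it. The corrections may decay only logarithmically in $T$. The optimizer attaining the exact constant evaluates gradients at all past iterates, and we do not determine the exact constant for $k$ individual gradients. We also do not show that Adam or FOCUS attains the optimal order.

## References

[1] B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. 1992.

[2] Y. Liu, Z. Liu, J. Gore. FOCUS: First Order Concentrated Updating Scheme. arXiv:2501.12243.

[3] E. Subag. Following the ground states of full-RSB spherical spin glasses. 2021.

[4] A. Montanari. Optimization of the Sherrington–Kirkpatrick Hamiltonian. 2019. A. El Alaoui, A. Montanari, M. Sellke. Optimization of mean-field spin glasses. 2021.

[5] M. Sellke. Optimizing mean field spin glasses with external field. 2024.

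[6] B. Huang, M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. arXiv:2110.07847.

[7] A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. 2019.

[8] F. Benning, L. Döring. Gradient span algorithms make predictable progress in high dimension. arXiv:2410.09973.

[9] F. Benning. A distributional view of high dimensional optimization. arXiv:2507.16315.

[10] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. 2011. A. Montanari, Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. 2022.

[11] R. Mathias. The Hadamard operator norm of a circulant and applications. 1993. H. Fichtenberger, M. Henzinger, J. Upadhyay. Constant matters. 2023. M. Henzinger, J. Upadhyay, S. Upadhyay. Almost tight error bounds on differentially private continual counting. 2023.

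[12] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. 2010. T.-H. Chan, E. Shi, D. Song. Private and continual release of statistics. 2011.

[13] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. 2018.

[14] P. Li, S.-T. Yau. On the Schrödinger equation and the eigenvalue problem. 1983.

[15] B. Bordelon, F. Mori. Theory of optimal learning rate schedules and scaling laws for a random feature model. arXiv:2602.04774.

[16] D. Morwani, A. Meterez, P. Nair, S. Kakade. Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179.

[17] H. Lee, M. Basil, Y. Liu, J. Gore. Optimizer-dependent training dynamics converge to the same one-third optimal data scaling. arXiv:2609.37745.

## Appendix A: Model details

Put $\Lambda(q)=\int_0^q\rho^2$. The function $\rho$ is nondecreasing and positive on $(0,1]$, and $\rho(0)>0$ if $c_1\ne0$. Convexity of $\xi'$ and nonnegativity of its coefficients give

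$$\rho^2\ge\xi'',\qquad 2q\rho'\le P\rho,\qquad q\rho^2/P\le\Lambda\le\xi',\qquad \Lambda=\xi'\ \text{ on }[q_*,1]. \tag{2}$$

**Features.** For a subspace $V\subset\mathbb R^N$, let

$$\mathcal S(V)=\bigoplus_{p=1}^P\mathrm{Sym}^p(V),\qquad \mathcal H(V)=\bigoplus_{p=1}^P\mathrm{Sym}^{p-1}(V).$$

Define $\Psi(\theta)=(c_p\theta^{\otimes p})_p$ and $\phi(\theta)=(\sqrt p\,c_p\theta^{\otimes(p-1)})_p$. Their inner product kernels are $\xi(\langle\theta,\theta'\rangle)$ and $\xi'(\langle\theta,\theta'\rangle)$. Projecting $\phi(\theta)$ onto $\mathcal H(V)$ amounts to projecting $\theta$ onto $V$.

Write $L=-N^{-1/2}\langle W_0,\Psi\rangle$ and $\widetilde L_t=-N^{-1/2}\langle W_t,\Psi\rangle$, where $W=(W_0,\dots,W_T)$ is standard Gaussian. We identify $\mathcal S$ and $\mathcal H$ with slot $0$ of their $(T+1)$-fold sums.

For $y\in\mathcal H(V)$ and $v\perp V$, put $y\circ v=(\sqrt p\,\mathrm{Sym}(y_p\otimes v))_p$, and extend this slot by slot. Then $D\Psi(\theta)[v]=\phi(\theta)\circ v$ for $\theta\in V$, and

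$$\langle f\circ v,f'\circ v'\rangle=\langle f,f'\rangle\langle v,v'\rangle\qquad(f,f'\in\mathcal H(V)^{T+1},\ v,v'\perp V). \tag{3}$$

A probe of minibatch $t$ has *feature* $y=\sum_j\lambda_j\phi(z_j)$. Its *augmented feature* $f$ has $y$ in slot $0$, $\sigma y$ in slot $t$, and zeros elsewhere. If its points lie in $V$, its answer $g$ satisfies

$$\langle g,v\rangle=-N^{-1/2}\langle W,f\circ v\rangle\qquad(v\perp V). \tag{4}$$

**The explored subspace.** Starting from $V_0=\{0\}$, we build $V_i=\mathrm{span}(v_1,\dots,v_i)$ one orthonormal direction at a time. For each probe, we first add its points and then the negative of its answer. We add the output last. The optimizer may also add directions of its choice.

Call a probe *new* if its augmented feature $f$ is outside the span of the earlier ones. The proof below shows that, almost surely, an answer adds a direction exactly when the probe is new. If $v_i$ arises in this way, let $e_i\in\mathcal H(V_{i-1})^{T+1}$ be the normalized Gram–Schmidt residual of $f$. For every other direction, put $e_i=0$. Define

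$$h(\theta)=\sum_i\langle\theta,v_i\rangle\langle\phi(\theta),e_i\rangle .$$

At any moment, let $E_t$ be the span of the features probed so far on minibatch $t$. The existing $e_l$ span the vectors $(\sum_ty_t,\sigma y_1,\dots,\sigma y_T)$ with $y_t\in E_t$. Therefore

$$\sum_l\langle\phi(\theta),e_l\rangle^2=\max_{y_t\in E_t}\Big\{2\Big\langle\phi(\theta),\sum_ty_t\Big\rangle-\Big|\sum_ty_t\Big|^2-\sigma^2\sum_t|y_t|^2\Big\}. \tag{5}$$

**Lemma A.1 (Reduction).** *Suppose at most $n\le N/2$ directions are added, and pad the list to exactly $n$. Then*

$$\mathbb E\sup_{\theta\in V_n,\ |\theta|\le1}|L(\theta)+h(\theta)|\le C\sqrt{n/N}.$$

*Proof.* Fix the optimizer's seed. With $V$ the current subspace, reveal the projection of $W$ onto

$$\mathcal U=\mathcal S(V)^{T+1}\oplus\mathrm{span}\{e_l\circ v:\ e_l\text{ already defined},\ v\perp V\}.$$

This space only grows, and each enlargement is determined by what has already been revealed. Conditionally on the past, the component of $W$ orthogonal to $\mathcal U$ is therefore standard Gaussian.

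For a new probe at $V=V_{i-1}$, first reveal the vector $\zeta_i\in V^\perp$ defined by $\langle\zeta_i,v\rangle=N^{-1/2}\langle W,e_i\circ v\rangle$. By (3), it is conditionally $\mathcal N(0,I/N)$ on $V^\perp$. Inductively, all earlier $\zeta_l$ lie in $V$. Expanding $f$ in (4) shows that the component of the answer orthogonal to $V$ is $-\langle f,e_i\rangle\zeta_i$. Hence $v_i=\zeta_i/|\zeta_i|$. If the probe is not new, this component is zero. The component inside $V$ is determined by the projection onto $\mathcal S(V)^{T+1}$. Thus the revealed information includes every answer.

Fix $\alpha$ in the unit ball of $\mathbb R^n$, and put $\theta_i=\sum_{l\le i}\alpha_lv_l$. Condition on the moment when $v_i$ is known but $V$ still equals $V_{i-1}$. The increment $\Psi(\theta_i)-\Psi(\theta_{i-1})$ consists of $\alpha_i\phi(\theta_{i-1})\circ v_i$ and terms with at least two factors $v_i$. The latter are orthogonal to $\mathcal U$. By (3), $L(\theta_i)-L(\theta_{i-1})$ is conditionally Gaussian with mean

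$$-\alpha_i\sum_{l\le i}\langle\phi(\theta_{i-1}),e_l\rangle\langle\zeta_l,v_i\rangle=-\alpha_i\langle\phi(\theta_n),e_i\rangle|\zeta_i|,$$

where terms with $e_l=0$ are omitted.

Let $R(\alpha)$ be the sum of the centered increments. The $i$th term of $R(\alpha)-R(\alpha')$ is conditionally Gaussian with variance at most

$$N^{-1}\big|\Psi(\theta_i)-\Psi(\theta_{i-1})-\Psi(\theta_i')+\Psi(\theta_{i-1}')\big|^2 .$$

These bounds are deterministic. By orthogonality they sum to $N^{-1}|\Psi(\theta_n)-\Psi(\theta_n')|^2\le C|\alpha-\alpha'|^2/N$. So $R$ has sub-Gaussian increments. Since $R(0)=0$, Dudley's entropy bound gives $\mathbb E\sup|R|\le C\sqrt{n/N}$.

Finally, Gaussian concentration gives $\mathbb E\max_i\big||\zeta_i|-1\big|\le C\sqrt{n/N}$. Also $\sum_i|\alpha_i\langle\phi(\theta_n),e_i\rangle|\le\sqrt{\xi'(1)}$. We may therefore replace every $|\zeta_i|$ by $1$. ∎

## Appendix B: Proof of the lower bounds

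By Lemma A.1, it suffices to bound $h(\theta)$ for every realized history and every $\theta\in V_n$ in the unit ball. We may assume $|\theta|=1$, since adding a component in one further direction leaves $h$ unchanged.

Let $\theta_i$ be the projection of $\theta$ onto $V_i$, and put $q_i=|\theta_i|^2$ and $b_i=\langle\phi(\theta),e_i\rangle$. On each nonempty interval $(q_{i-1},q_i)$, set $\beta=|b_i|/\sqrt{q_i-q_{i-1}}$. Let $B(q)=\int_0^q\beta^2$. Then $h(\theta)\le\int_0^1\beta$, and Bessel's inequality gives

$$B(q)\le\sum_{l\le i}b_l^2\le\xi'(q_{i-1})\qquad(q_{i-1}<q\le q_i). \tag{6}$$

We call the nonnegative quantity $\xi'(q)-B(q)$ the *lag*.

**Lemma B.1 (Lag costs loss).**

$$\mathrm{ALG}-h(\theta)\ge\int_{q_*}^1\frac{\rho'}{2\rho^2}\,(\xi'-B)\,dq .$$

*Proof.* We have $\rho-\beta\ge(\rho^2-\beta^2)/(2\rho)=(\Lambda-B)'/(2\rho)$. Integrate by parts on $[\delta,1]$. The boundary term at $1$ is nonnegative by (2) and (6). The term at $\delta$ is at least $-\Lambda(\delta)/(2\rho(\delta))\ge-\delta\rho(\delta)/2$. Let $\delta\to0$, using $\rho'=0$ below $q_*$ and $\Lambda=\xi'$ above it. ∎

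**Lemma B.2 (Value of one minibatch).** *Let $M>1$ and $K(x)=\int_1^Me^{-xy}\,dy$. Let $\mathsf K$ be the operator on $L^2(0,\infty)$ with kernel $K(u+r)$. Every orthonormal family $(\psi_j)$ of at most $k$ functions satisfies*

$$\sum_j\|\mathsf K\psi_j\|^2\le S:=\log M\cdot\tanh\frac{\pi^2k}{\log M}.$$

*Proof.* Write $\mathsf K=R^*R$, where $R:L^2(0,\infty)\to L^2[1,M]$ is the Laplace transform, a Hilbert–Schmidt operator. The nonzero eigenvalues of $\mathsf K$ are those of $RR^*$, whose kernel is $1/(y+y')$.

The unitary substitution $y=e^x$ turns $RR^*$ into convolution with $1/(2\cosh(x/2))$, compressed to $[0,\log M]$. The Fourier multiplier of this convolution is $\pi\,\mathrm{sech}(\pi\omega)$.

Let $\mu_j$ be the top $k$ eigenvalues of the compression. Let $f_j$ be orthonormal eigenfunctions, extended by zero, and put $\tau(\omega)=\sum_j|\hat f_j(\omega)|^2$. Ky Fan's principle and Plancherel's identity give

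$$\sum_j\|\mathsf K\psi_j\|^2\le\sum_j\mu_j^2\le\frac1{2\pi}\int\pi^2\mathrm{sech}^2(\pi\omega)\,\tau(\omega)\,d\omega .$$

Here $\int\tau=2\pi k$, and $0\le\tau\le\log M$ by Bessel's inequality. The integral is largest when $\tau=\log M$ on $|\omega|\le\pi k/\log M$. This gives $S$. ∎

**Proof of the lower bounds in Theorems 1 and 2.** If $Z=0$, Lemma B.1 suffices. Assume the landscape is narrowing.

*Step 1: represent probes as functions of the past.* Let $\chi_s=\mathbf 1_{[0,s]}$. The vectors $\phi(\theta_i)$ and $\chi_{\xi'(q_i)}$ have the same Gram matrix. Define a contraction $\iota:\mathcal H(V_n)\to L^2[0,\xi'(1)]$ by projecting onto the span of the former vectors and then mapping them to the latter.

We have $\langle y,\phi(\theta)\rangle=\int\iota y$. If $y\in\mathcal H(V_i)$, then $y$ is orthogonal to $\phi(\theta_l)-\phi(\theta_{l-1})$ for all $l>i$. Hence $\iota y$ is supported in $[0,\xi'(q_i)]$.

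If minibatch $t$ is discarded when the explored space is $V_i$, put $s_t=\xi'(q_i)$. Let $\Pi_t$ project onto the span of the images under $\iota$ of all its features. This projection has rank at most $k$, and its range lies in $L^2[0,s_t]$.

*Step 2: bound the lag by duality.* Take $q\in(q_{i-1},q_i)$ and $s=\xi'(q)$. Apply (5) at the moment $v_i$ is added. All features probed so far lie in $\mathcal H(V_{i-1})$. By (6) and Step 1,

$$\xi'(q)-B(q)\ge\min_{y_t\in E_t}\Big\{\Big\|\chi_s-\sum_t\iota y_t\Big\|^2+\sigma^2\sum_t\|\iota y_t\|^2\Big\}.$$

For any test function $p$, we have

$$\|x\|^2\ge2\langle p,x\rangle-\|p\|^2,\qquad \sigma^2\|\iota y_t\|^2-2\langle p,\iota y_t\rangle\ge-\sigma^{-2}\|\Pi_tp\|^2 .$$

Every minibatch except the current one is either untouched or has $s_t<s$. For the current one, use $\|\Pi_tp\|\le\|p\|$. This gives

$$\xi'(q)-B(q)\ge2\langle p,\chi_s\rangle-(1+\sigma^{-2})\|p\|^2-\sigma^{-2}\sum_{t:\,s_t<s}\|\Pi_tp\|^2. \tag{7}$$

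*Step 3: choose the test functions.* Fix $a\in(q_*,1)$ and let $I=\xi'([a,1])$. For $s=\xi'(q)\in I$, put $w(s)=\rho'(q)/(2\rho(q)^4)>0$. Then $w\,ds=\rho'\,dq/(2\rho^2)$, and

$$Z_a:=\Big(\int_I\sqrt w\,ds\Big)^2=\frac12\Big(\int_a^1\sqrt{\rho'}\,dq\Big)^2 .$$

Take $M=T/\log T$ in Lemma B.2. For $\mu>0$, use

$$p_s(r)=\mu\,w(s)^{-1/2}K(s-r)\,\mathbf 1_{0\le r\le s}.$$

Uniformly on $I$, $\int_0^sK=\int_1^M(1-e^{-sy})\,dy/y=\log M-O(1)$. Since $K(x)\le\min\{M,1/x\}$, we also have $\|K\|^2\le2M$.

Reflect an orthonormal basis of the range of $\Pi_t$ about $s_t$ and apply Lemma B.2. This yields

$$\int_{I\cap(s_t,\infty)}w(s)\,\|\Pi_tp_s\|^2\,ds\le\mu^2S .$$

Now integrate (7) against $w$ and use Lemma B.1:

$$\mathrm{ALG}-h(\theta)\ge2\mu\sqrt{Z_a}\,(\log M-O(1))-\mu^2\big(TS/\sigma^2+O(M)\big).$$

The implied constants depend only on $\xi,a,\sigma$. For large $T$ we have $S\ge1$, so $M=o(TS)$. Optimizing $\mu$ gives

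$$\mathrm{ALG}-h(\theta)\ge(1-o(1))\frac{Z_a\sigma^2\log^2M}{TS}=(1-o(1))\frac{Z_a\sigma^2F_k(T)}T .$$

The last equality is uniform in $k$, because $\log M\sim\log T$ and the logarithmic derivative of $\tanh x$ with respect to $\log x$ lies in $[0,1]$. Let $a\downarrow q_*$. Finally, $\Delta_k^{\rm grad}\ge\Delta_k$. ∎

## Appendix C: Proof of the upper bounds

Fix a grid $0=q_0<\dots<q_n=1$. Consider paths $m_0=0,\dots,m_n$ with $\langle m_i,m_j\rangle=q_{\min\{i,j\}}$. The vectors $d_j=\phi(m_j)-\phi(m_{j-1})$ are orthogonal, and

$$|d_j|^2=\xi'(q_j)-\xi'(q_{j-1})\le\rho(q_j)^2(q_j-q_{j-1}). \tag{8}$$

A *design* assigns fresh minibatches and probes to each stage $i=0,\dots,n-1$. Its probes have fixed weights, and their points are fixed linear combinations of $m_0,\dots,m_i$. Its error after stage $i$ is

$$U_i=\min_{y_t\in E_t}\Big\{\Big|\phi(m_i)-\sum_ty_t\Big|^2+\sigma^2\sum_t|y_t|^2\Big\}.$$

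This number depends only on the grid and the design. It is at most $\xi'(q_i)$.

**Lemma C.1 (From information to descent).** *Suppose $0=A_0\le\dots\le A_n$ and $A_{i+1}\le\xi'(q_i)-U_i$ for every $i$. Then an optimizer using the design satisfies*

$$\lim_{N\to\infty}-\mathbb E\,L(m_n)=\sum_{i=1}^n\sqrt{(q_i-q_{i-1})(A_i-A_{i-1})}.$$

*Proof.* After stage $i$, form $J_i=\sum_l\langle\phi(m_i),e_l\rangle v_l$, summing over existing directions. The optimizer obtains the $v_l$ by Gram–Schmidt and the coefficients from the kernel $\xi'$. By (5), $|J_i|^2=\xi'(q_i)-U_i$. These coefficients do not change when $m_i$ is replaced by a later path point, because later increments are orthogonal to all points probed so far.

We construct orthonormal vectors $u_j$ with $\langle u_j,J_i\rangle=\sqrt{A_j-A_{j-1}}$ for all $i\ge j-1$. Given $u_1,\dots,u_i$, put

$$R=J_i-\sum_{j\le i}\sqrt{A_j-A_{j-1}}\,u_j .$$

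This vector is orthogonal to $u_1,\dots,u_i$, and $|R|^2=|J_i|^2-A_i\ge A_{i+1}-A_i$.

Add a fresh direction to the explored space. In the span of that direction and $R$, choose a unit vector $u_{i+1}$ with $\langle u_{i+1},R\rangle=\sqrt{A_{i+1}-A_i}$. All later directions $v_l$ are orthogonal to $u_{i+1}$, so the required identities persist. Set

$$m_{i+1}=m_i+\sqrt{q_{i+1}-q_i}\;u_{i+1}.$$

Then $h(m_n)=\langle m_n,J_{n-1}\rangle$ equals the stated sum. Apply Lemma A.1. ∎

**Lemma C.2 (Cost of a prescribed lag).** *Let $\nu>0$ be $C^1$ on $[0,1]$ and equal to a constant $\nu_0$ near both endpoints. Suppose a design satisfies*

$$U_i+\xi'(q_{i+1})-\xi'(q_i)\le\varepsilon\,\rho(q_{i+1})^2\nu(q_{i+1})\qquad(0\le i<n). \tag{9}$$

*If $\varepsilon$ is small enough in terms of $\xi$ and $\nu$, the design yields limiting excess loss at most*

$$\varepsilon\Big(\frac12\int_0^1\rho'\nu+C\nu_0\Big)+O_{\xi,\nu}(\varepsilon^2).$$

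*Proof.* Put $G=\varepsilon\rho^2\nu$ and $a=2P\varepsilon\nu_0$. For small $\varepsilon$, (2) gives $\Lambda(a)\ge G(a)$ and

$$|G'|/\rho^2\le\varepsilon(|\nu'|+P\nu/q)\le1\qquad\text{on }[a,1].$$

Set $A(q)=0$ for $q\le a$, and $A(q)=\int_a^q(\rho^2-G')$ for $q\ge a$. This function is nondecreasing, and $A\le\Lambda-G\le\xi'-G$ on $[a,1]$. By (9) and $U_i\le\xi'(q_i)$, Lemma C.1 applies with $A_i=A(q_i)$.

Use Cauchy–Schwarz on each grid interval, followed by $\sqrt{1-x}\ge1-x/2-x^2/2$ for $|x|\le1$. The sum in Lemma C.1 is then at least

$$\int_a^1\sqrt{\rho^2-G'}\ge\mathrm{ALG}-a\rho(1)-\int_a^1\frac{G'}{2\rho}-\int_a^1\frac{G'^2}{2\rho^3}.$$

Integration by parts bounds the first integral on the right by $\frac\varepsilon2\rho(1)\nu_0+\frac\varepsilon2\int\rho'\nu$. The second is at most $C\varepsilon^2\nu_0^2/a+O_{\xi,\nu}(\varepsilon^2)$. Substituting $a$ proves the claim. ∎

**Proof of the upper bound in Theorem 1.** Put $\ell=\log T$. Using only $\min\{k,\lceil\Omega\ell\rceil\}$ probes increases $F_k(T)$ by a factor at most $\coth(\pi^2\Omega)$. We will let $\Omega\to\infty$ last, so we may assume $k\le\lceil\Omega\ell\rceil$ for fixed $\Omega$. The frequencies $\omega_j$ are then bounded, and all estimates below are uniform in $k$.

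*Step 1: the schedule.* Fix $\nu$ as in Lemma C.2 with $\int_0^1dq/\nu=1$. At stage $0$, probe the origin on $n_0=\lceil T/\sqrt\ell\rceil$ minibatches. Put $n=T-n_0$ and define $q_i$ by $\int_0^{q_i}dq/\nu=i/n$. Then

$$q_{i+1}-q_i=(1+o(1))\,\nu(q_{i+1})/T .$$

Each stage $i\ge1$ uses one minibatch and the probes (1). Their complex features are $\sum_{r<i}a_r(\omega_j)d_{i-r}$.

*Step 2: exact reconstruction.* Define

$$\Sigma=\sum_j\mathrm{sech}^2(\pi\omega_j),\qquad \kappa_j=\frac{\mathrm{sech}^2(\pi\omega_j)}\Sigma,\qquad Y(u,r)=\sum_j\kappa_j\,\overline{a_u(\omega_j)}\,a_r(\omega_j).$$

Symmetry of the frequencies makes $Y$ real. The identity $(1-x)^{-1/2+\mathrm i\omega}(1-x)^{-1/2-\mathrm i\omega}=(1-x)^{-1}$ gives $\sum_{u+r=s}Y(u,r)=1$ for every integer $s\ge0$.

To bound $U_i$, assign $\phi(0)/n_0$ to each initial minibatch. For $0\le u<i$, assign to the minibatch of stage $i-u$ the vector

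$$\sum_{r<i-u}Y(u,r)\,d_{i-u-r},$$

which lies in the real span of its features. The assigned vectors sum exactly to $\phi(m_i)$. Hence

$$U_i\le\frac{\sigma^2\xi'(0)}{n_0}+\sigma^2\sum_{u+r<i}Y(u,r)^2\,|d_{i-u-r}|^2. \tag{10}$$

*Step 3: the variance.* For bounded $\omega$ and $r\ge1$,

$$a_r(\omega)=\frac{r^{-1/2+\mathrm i\omega}\,(1+O(1/r))}{\Gamma(\frac12+\mathrm i\omega)},\qquad |\Gamma(\tfrac12+\mathrm i\omega)|^2=\frac\pi{\cosh\pi\omega}.$$

Our frequencies satisfy $\int_1^Tx^{-1+\mathrm i(\omega_j-\omega_l)}dx=\ell\,\mathbf 1_{j=l}$. For fixed $\delta>0$ and $\delta T\le M\le T$, comparing sums with integrals therefore gives

$$Q_{jl}:=\sum_{r\le M}a_r(\omega_j)\overline{a_r(\omega_l)}=\mathbf 1_{j=l}\,\frac{\ell\cosh\pi\omega_j}\pi+O(1).$$

Since $\sum_j\kappa_j=1$, it follows that

$$\sum_{u,r\le M}Y(u,r)^2=\sum_{j,l}\kappa_j\kappa_l|Q_{jl}|^2=(1+o(1))\frac{\ell^2}{\pi^2\Sigma}+O(1).$$

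The function $\log\mathrm{sech}^2(\pi\omega)$ is Lipschitz, so the midpoint rule gives

$$\Sigma=(1+o(1))\frac\ell{2\pi}\int_{-\pi k/\ell}^{\pi k/\ell}\mathrm{sech}^2(\pi\omega)\,d\omega=(1+o(1))\frac\ell{\pi^2}\tanh\frac{\pi^2k}\ell .$$

Thus

$$\sum_{u,r\le M}Y(u,r)^2=(1+o(1))F_k(T). \tag{11}$$

*Step 4: the loss.* Apply (11) with $M=T$ and $M=\delta T$. Pairs with $\max\{u,r\}>\delta T$ contribute only $o(F_k(T))$ to the sum, and every grid step is $O(1/T)$. For the other pairs, the grid step ending at index $i-u-r$ is at most $(1+O(\delta)+o(1))\nu(q_{i+1})/T$.

Insert these bounds and (8) into (10), and let $\delta\to0$. The first term of (10) is negligible: it vanishes if $c_1=0$, and otherwise it is $O(\sqrt\ell/T)$ while $\rho(0)>0$. The single increment $\xi'(q_{i+1})-\xi'(q_i)$ is also negligible, by (8) and $F_k(T)\ge\ell$. Therefore (9) holds with

$$\varepsilon=(1+o(1))\,\sigma^2F_k(T)/T .$$

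It remains to choose $\nu$. Take a smooth positive approximation of $(\rho'+\eta)^{-1/2}$. Lower it to a small constant $\nu_0$ near the endpoints, changing it only on intervals of length $\nu_0^2$, and normalize it so that $\int1/\nu=1$. Letting $\nu_0\to0$, refining the approximation, and then letting $\eta\to0$ makes $\frac12\int\rho'\nu+C\nu_0$ tend to $Z$. Lemma C.2 completes the proof. ∎

**Proof of the upper bound in Theorem 2.** Use the grid $q_i=i/n$, and probe the origin on $n$ initial minibatches. A *block of level $j$* is an integer interval $(a-2^j,a]$, where $a$ is a positive multiple of $2^j$. Its *chord* is $\phi(m_a)-\phi(m_{a-2^j})$. By (8), the chord has squared norm at most $\rho(q_a)^22^j/n$. Chords of disjoint blocks are orthogonal.

*Measuring a chord.* If $k\ge2$, probe its two endpoints on the same minibatch. One minibatch can serve $\lfloor k/2\rfloor$ chords.

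If $k=1$, use polynomial interpolation. The endpoints span a space of dimension at most two, on which $\phi$ has degree at most $P-1$. Fix interpolation nodes in the unit ball of that space and scale them by $R$. Take $R=1$ if $c_1\ne0$, and $R=|m_a|$ otherwise. The Lagrange polynomials are Lipschitz on the unit ball, so the chord equals $\sum_l\lambda_l\phi(z_l)$, with at most $C$ terms and

$$|\lambda_l|\le C|m_a-m_{a-2^j}|/R .$$

In both cases, $|\phi(z_l)|^2\le\xi'(R^2)\le CR^2\rho(q_a)^2$. Thus

$$\sum_l|\lambda_l\phi(z_l)|^2\le C\rho(q_a)^2\,2^j/n .$$

Probe each node on its own minibatch.

*The design.* At stage $i$, for each $j$ with $2^j\le i$, measure the chord of the most recently completed block of level $j$. This uses at most $Cn(1+\log n/k)$ minibatches in total.

A block ending at $a$ has been measured $2^j$ times once $i\ge a+2^j-1$. Let $t_j$ be the largest nonnegative multiple of $2^j$ that is at most $i+1-2^j$, or zero if there is none. Then $t_0=i$ and $0\le t_j-t_{j+1}<3\cdot2^j$. Splitting each $(t_{j+1},t_j]$ into blocks of level $j$ therefore partitions $(0,i]$ into fully measured blocks, with at most two per level.

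Average the $2^j$ representations of each of these chords, and add the average of the initial probes. This reconstructs $\phi(m_i)$ exactly. Each block contributes at most $C\sigma^2\rho(q_i)^2/n$ to $U_i$. Chords sharing a minibatch create no cross terms, because they are orthogonal. The initial probes contribute $\sigma^2\xi'(0)/n\le C\sigma^2\rho(q_i)^2/n$.

Hence (9) holds with $\nu\equiv1$ and $\varepsilon=C(1+\sigma^2\log n)/n$. Choose $n$ of order $T/(1+\log T/k)$, with a constant small enough that at most $T$ minibatches are used. For large $T$, Lemma C.2 bounds the excess loss by

$$C\,\frac{\sigma^2\log T}{T}\Big(1+\frac{\log T}k\Big)\le C\,\frac{\sigma^2F_k(T)}T,$$

where the last step uses $\coth x\ge\max\{1,1/x\}$. ∎
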